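# Chasing Convex Bodies in $p$-Variation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study convex body chasing when a move of length $r$ costs $r^p$. Bubeck, Li, Luo and Wei (2019) met the case $p=2$ while deriving path-length bounds for bandits. Since no algorithm is competitive for that cost, they charged the benchmark first powers. We ask what happens when both sides are instead charged their $p$-variation, which cannot be lowered by subdividing moves. We show that for every $p\ge1$ and every norm on $\mathbb R^d$ the competitive ratio is bounded independently of the number $T$ of requests. For the Euclidean norm we also determine the best dimension-free ratio: it is $\Theta(T^{1-p/2})$ for $p<2$, $\Theta(\log^2T)$ for $p=2$, and $\Theta(\log T)$ for $p>2$. Moreover, the algorithm's $p$-variation can be controlled by the benchmark's $q$-variation, with no dependence on $d$ or $T$, exactly when $p\ge2$ and $q<p$. These results yield second-order bounds for dynamic regret and for linear bandit with an adaptive adversary.

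## 1 Introduction

In convex body chasing (Friedman and Linial, 1993), an algorithm receives convex sets $K_1,\dots,K_T\subseteq\mathbb R^d$ one at a time and answers each with a point $x_t\in K_t$. Its total movement is compared with that of a benchmark $y_t\in K_t$ chosen in hindsight. The optimal competitive ratio is now known to be $\Theta(d)$ in every norm (Sellke, 2020; Christianson, 2026).

Bubeck, Li, Luo and Wei (2019), henceforth BLLW, reduce path-length bounds for linear bandit to dynamic regret, and dynamic regret to chasing. For smooth losses their reduction calls for small *squared* movement. Their Theorem 7 shows that in the Euclidean unit ball, greedy projection satisfies
$$\sum_t\|x_t-x_{t-1}\|^2\le 4+6\sum_t\|y_t-y_{t-1}\|.$$
They remark that the right side cannot have squares too. Indeed, request $[-1,1]$ for $n-1$ rounds and then $\{1\}$ or $\{-1\}$ at random. The algorithm pays at least $1$ in expectation, while the benchmark takes $n$ equal steps and pays $1/n$.

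In this example the benchmark wins only because subdividing a move makes it cheaper. The smallest cost that dominates $\sum_t\|y_t-y_{t-1}\|^p$ and cannot be lowered by inserting points is the *$p$-variation*
$$\mathrm{Var}_p(y)=\max_{t_0<t_1<\dots<t_n}\ \sum_{j=1}^n\|y_{t_j}-y_{t_{j-1}}\|^p .$$
This suggests a question that seems not to have been asked: **can convex bodies be chased competitively when both the algorithm and the benchmark pay their $p$-variation?**

For $p=1$ this is the problem of Friedman and Linial. For $p>1$ the cost is no longer a sum over rounds. A benchmark can move at many length scales simultaneously and pay for only one of them, while the algorithm may be surprised at each scale separately. Our answer has three parts (see Table 1).

- In Section 2 we show that the ratio is at most $C^{pd}\,d!$ in every norm, for any number of requests. We also prove a lower bound of order $d$. We do not close the gap between these two bounds.
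- In Section 3 we determine the best dimension-free Euclidean ratio, up to constants, for every $p$. It is polynomial in $T$ below $p=2$ and logarithmic above, with an extra logarithm at $p=2$.
- In the same section we find all pairs of exponents for which both $d$ and $T$ can be removed. In particular, the inequality of BLLW remains true, up to constants, with the 2-variation on the left and the $q$-variation on the right, for every $q<2$.

Section 4 passes these results through the reductions of BLLW.

**Table 1.** Competitive ratio in $p$-variation. Hidden constants depend only on $p$.

| Setting | Upper bound | Lower bound |
|---|---|---|
| Any norm, $p>1$, $T$ unbounded | $C^{pd}d!$ (Theorem 2) | $d$ (Theorem 1) |
| Any norm, $p>1$ | $d\log T$ (Corollary 9) | $\min\{d,\log T\}$ (Theorem 1) |
| Euclidean, $p<2$, $d$ unbounded | $T^{1-p/2}$ (Theorem 6) | $T^{1-p/2}$ (Theorem 5) |
| Euclidean, $p=2$, $d$ unbounded | $\log^2T$ (Theorem 6) | $\log^2T$ (Theorem 5) |
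| Euclidean, $p>2$, $d$ unbounded | $\log T$ (Theorem 6) | $\log T$ (Theorem 1) |

### 1.1 Related work

The first finite ratio for $p=1$ in all dimensions, $2^{O(d)}$, is due to Bubeck, Lee, Li and Sellke (2019). We borrow their plan of inducting on the dimension in phases of varying scale. We also use the convexity of the set of cheap offline paths, which underlies the $O(d)$ bounds of Argue et al. (2021) and Sellke (2020). Strongly convex potentials were used for nested chasing by Bubeck, Klartag, Lee, Li and Sellke (2020). Our handling of unreliable tests resembles the backtracking search of Feige et al. (1994).

Squared movement costs have been studied for chasing strongly convex functions, where the optimal ratio diverges as the curvature vanishes (Goel et al., 2019). For dynamic regret, Yang et al. (2016) bound the regret on smooth losses by the path-length of the minimizers. Jacobsen and Orabona (2024) rule out the natural bound in terms of squared path-length. They replace it by squared increments of a locally smoothed comparator, at a polylogarithmic price in $T$. Our Corollary 11 is in the same spirit, and identifies the exact logarithmic factor for our measure. Zhang (2026) proves squared path-length bounds for multi-armed bandit with an oblivious adversary.

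The threshold $p=2$ parallels Lépingle's (1976) inequality for martingales. Splitting a path of finite $p$-variation into dyadic scales is standard in that literature; see Pisier and Xu (1988).

### 1.2 Problem setup and notation

Requests $K_1,\dots,K_T$ are nonempty closed convex subsets of $\mathbb R^d$, and $T\ge2$. A path $y$ is *feasible* if $y_0=0$ and $y_t\in K_t$ for all $t\ge1$. An online algorithm with feasible output $x$ is *$\omega$-competitive* if $\mathrm{Var}_p(x)\le\omega\,\mathrm{Var}_p(y)$ for every feasible $y$.

Our algorithms are deterministic, and we disregard running time. Those whose guarantee involves $T$ know it in advance. Our lower bounds hold for randomized algorithms, even if they pay only $\sum_t\|x_t-x_{t-1}\|^p$.

We write $x(i)$ for a coordinate and $B(c,r)$ for a closed ball. The letter $C$ denotes an absolute constant, and subscripts list the parameters on which other constants depend. By Auerbach's lemma, every norm admits coordinates in which $\|x\|_\infty\le\|x\|\le\|x\|_1$.

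Let $|y|_p=\mathrm{Var}_p(y)^{1/p}$. We use three elementary facts.

- **(V1)** $|\cdot|_p$ is a seminorm on paths. It is nonincreasing in $p$ and bounds every increment.
- **(V2)** $\mathrm{Var}_p$ is superadditive over time intervals that overlap only at endpoints.
- **(V3)** Split time into consecutive blocks. Suppose that on block $n$ a path $e$ has $p$-variation at most $V_n$ and satisfies $\|e_t\|\le R_n$. Then $\mathrm{Var}_p(e)\le\sum_n(V_n+2^pR_n^p)$.

For (V3), an increment from block $n$ to another block $n'$ costs at most $2^{p-1}(R_n^p+R_{n'}^p)$, and each block takes part in at most two such increments. Finally, summing two geometric series gives, for $a,b,A,B>0$,
$$\sum_{k\in\mathbb Z}\min\{A2^{-ka},\,B2^{kb}\}=O_{a,b}\big(A^{\frac b{a+b}}B^{\frac a{a+b}}\big).\tag{1}$$

## 2 Horizon-free Bounds for General Norms

We begin with a lower bound, in which each coordinate hides one length scale.

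**Theorem 1.** *For $p>1$ and any norm on $\mathbb R^d$, every algorithm has competitive ratio $\Omega_p(\min\{d,\log T\})$.*

*Proof.* Let $m=\min\{d,\lfloor\log_2T\rfloor\}$, and use Auerbach coordinates indexed from $0$. Draw independent uniform signs $\sigma_t$. If $t<2^m$ is an odd multiple of $2^k$, request
$$K_t=\{x:\ x(k)=\sigma_t2^{k/p}\}.$$
All later requests are $\mathbb R^d$. Since $x_{t-1}$ is independent of $\sigma_t$, round $t$ costs at least $2^k$ in expectation. There are $2^{m-k-1}$ such rounds for each $k<m$, so the algorithm pays at least $m2^{m-1}$.

For $k<m$, let $y_t(k)$ be $0$ at even multiples of $2^k$, take the requested value at odd multiples, and be linear in between. The other coordinates are $0$, and $y$ rests from time $2^m$ on. By (1),
$$\|y_{t+h}-y_t\|\le\sum_k\min\{h2^{k/p-k},\,2\cdot2^{k/p}\}=O_p(h^{1/p}).$$
Hence $\mathrm{Var}_p(y)=O_p(2^m)$ for every choice of signs. ∎

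The main result of this section says that in fixed dimension this growth with $T$ must stop.

**Theorem 2.** *For every $p\ge1$ and every norm on $\mathbb R^d$, there is an algorithm that is $C^{pd}d!$-competitive in $p$-variation on request sequences of any length.*

Passing to Auerbach coordinates costs a factor $d^p\le2^{pd}$, so for the rest of this section the norm is $\|\cdot\|_\infty$. We induct on $d$. Let $\mathcal A_{d-1}$ be $\omega_{d-1}$-competitive in dimension $d-1$, where $\omega_{d-1}\ge1$. Dimension $0$ is trivial, with $\omega_0=1$.

### 2.1 Locating the benchmark from inside hyperplanes

Suppose two slowly moving solutions lie on opposite sides of a hyperplane. The segment joining them crosses the hyperplane along a third slowly moving solution. So if chasing becomes expensive in every hyperplane of a grid, all slowly moving solutions nearby must be close together. Algorithm 1 turns this observation into a procedure for locating them.

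A request is *pending* if it has been revealed but not yet served. Given $r$, call a path $(y_t)_{a\le t\le b}$ *calm* if $y_t\in K_t$ throughout and $|y|_p\le r/12$. Its starting point is otherwise unrestricted.

> **Algorithm 1:** $\mathrm{Probe}(c,r)$, called when $K_a$ is pending.
>
> 1. Let $Q=B(c,3r)$. If $K_a\cap Q=\emptyset$, set $b=a$ and return FAR. Otherwise serve $K_a$ with any point of $K_a\cap Q$.
> 2. For each coordinate $i$ and each level $h\in\{c(i)+jr/12:\ j=-24,\dots,24\}$ in turn, run the following *test*.
>    - Let $H=\{x\in Q:x(i)=h\}$, and start a fresh copy of $\mathcal A_{d-1}$ at the center of $H$.
>    - Serve requests by passing the slices $K_t\cap H$ to this copy.
>    - End the test as soon as the optimal $p$-variation for its slices, including the current one, exceeds $(16r)^p$. An empty slice makes the optimum infinite. The current request stays pending.
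> 3. Let $K_b$ be the pending request, and let $S$ be the set of endpoints $y_b$ of calm paths on $[a,b]$. Return any point of $S\cap B(c,r)$, or FAR if there is none.

**Lemma 3.** *The points played by $\mathrm{Probe}(c,r)$ lie in $B(c,3r)$ and have $p$-variation at most $Mr^p$, where $M=100\cdot16^p\,d\,\omega_{d-1}$. If the probe returns, then every calm path $y$ on $[a,b]$ satisfies the following.*

1. *If the answer is FAR, then $\|y_b-c\|>r$.*
2. *If the answer is a point $c'$, then $\|y_b-c'\|\le r/4$.*

*Proof.* Each of the $49d$ tests costs at most $\omega_{d-1}(16r)^p$. Applying (V3) to $x-c$ bounds the total by $(49d+1)(16^p\omega_{d-1}+6^p)r^p\le Mr^p$. Item 1 holds by construction.

For item 2, we first show that $S\cap B(c,2r)$ has diameter at most $r/4$. Otherwise there are calm paths $y,y'$ ending in $B(c,2r)$ and a coordinate $i$ with $y'_b(i)-y_b(i)>r/4$. Each path stays within $r/12$ of its endpoint, and hence inside $Q$. The interval $[y_b(i)+r/12,\ y'_b(i)-r/12]$ contains a tested level $h$. For all $t\in[a,b]$ we then have
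$$y_t(i)\le h\le y'_t(i),\qquad y'_t(i)-y_t(i)\ge r/12,\qquad\|y'_t-y_t\|\le6r .$$
Choose $\mu_t\in[0,1]$ so that $w_t=(1-\mu_t)y_t+\mu_ty'_t$ has $w_t(i)=h$. Then $w_t\in K_t\cap H$. For any $s,t$,
$$w_t-w_s=\Delta+(\mu_t-\mu_s)(y'_s-y_s),\qquad\text{where }\Delta=(1-\mu_t)(y_t-y_s)+\mu_t(y'_t-y'_s).$$
The $i$-th coordinate of the left side vanishes, so $|\mu_t-\mu_s|\le12\|\Delta\|/r$. Therefore $\|w_t-w_s\|\le73\|\Delta\|$, and
$$|w|_p\le73\,(|y|_p+|y'|_p)<13r .$$
Restrict $w$ to the requests seen by the test $(i,h)$ and prepend the center of $H$. This adds at most $3r$ to $|w|_p$. So that test could not have ended, a contradiction.

The set $S$ is convex by (V1). Suppose it had a point farther than $r/4$ from $c'\in B(c,r)$. Then it would have one whose distance from $c'$ lies in $(r/4,r]$. That point belongs to $B(c,2r)$, contradicting the diameter bound. ∎

### 2.2 Following unreliable probes

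The natural way to use probes is to recenter and halve the radius when a point is returned, and to double the radius otherwise. An answer can misplace the benchmark only if the benchmark pays $(r/12)^p$ during that probe.

For $p>1$ this is not enough. A sequence of $n$ misleading answers at radius about $r$ costs the benchmark about $nr^p$. It can drag the center a distance of order $nr$, which costs the algorithm $n^pr^p$. We therefore impose a speed limit on the center, using the algorithm's own spending as the clock. Write
$$\rho[i,j]=\Big(\sum_{n=i}^jr_n^p\Big)^{1/p}.$$

> **Algorithm 2.** Stay at $0$ until a request $K_t$ misses it. Set $c_1=0$ and $r_1=\mathrm{dist}(0,K_t)$. For $n=1,2,\dots$, run $\mathrm{Probe}(c_n,r_n)$.
>
> - If it returns a point $c'$ with $\|c'-c_i\|\le\rho[i,n]$ for all $i\le n$, *accept* the probe and set $(c_{n+1},r_{n+1})=(c',r_n/2)$.
> - Otherwise set $(c_{n+1},r_{n+1})=(c_n,2r_n)$.

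A probe that serves nothing returns FAR, so every request is served after finitely many probes. By induction on $n$, the centers obey
$$\|c_{n+1}-c_i\|\le\rho[i,n]\qquad\text{for all }i\le n.\tag{2}$$

The speed limit may also reject correct answers. The next lemma shows that the benchmark pays for these as well (see Appendix B for the proof).

**Lemma 4.** *Let $N$ be the index of the probe that is running when the input ends. Then $\rho[1,N]\le2800\,|y|_p$ for every feasible $y$.*

*Proof of Theorem 2.* Let $\bar c_t$ be the center of the probe that serves request $t$, with $\bar c_t=0$ before the first probe. By (2), $|\bar c|_p\le\rho[1,N]$. By Lemma 3 and (V3), $\mathrm{Var}_p(x-\bar c)\le(M+6^p)\rho[1,N]^p$. Thus
$$|x|_p\le3M^{1/p}\rho[1,N]\le8400\,M^{1/p}|y|_p .$$
We may therefore take $\omega_d=C^p\,d\,\omega_{d-1}$, which gives $\omega_d=C^{pd}d!$. ∎

## 3 Dimension-free Bounds for the Euclidean Norm

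We now let the dimension be large. For $p\le2$ the bound of Theorem 1 can be improved. We use the hypercube requests of Friedman and Linial (1993), with a moving benchmark when $p=2$.

**Theorem 5.** *In Euclidean space with $d\ge T$, every algorithm has ratio at least $T^{1-p/2}$ for $1\le p<2$, and $\Omega(\log^2T)$ for $p=2$.*

*Proof.* Request $K_t=\{x:x(t)=\sigma_t\}$ with independent uniform signs. The algorithm pays at least $T$ in expectation. A benchmark that jumps once to $(\sigma_1,\dots,\sigma_T,0,\dots,0)$ pays $T^{p/2}$, which proves the first claim.

For $p=2$, let $L=\lfloor\log_2T\rfloor$ and define functions on $\mathbb Z$ by
$$\phi_k(i)=\max\{0,1-|i|2^{-k}\},\qquad\phi=\frac1L\sum_{k=1}^L\phi_k .$$
For $1\le t,i\le T$ put $y_t(i)=\sigma_i\phi(t-i)$, and let the other coordinates be $0$. This path is feasible because $\phi(0)=1$.

In $\ell_2(\mathbb Z)$ we have $\|\phi_k\|\le2^{k/2}$ and $\|\phi_k(\cdot+1)-\phi_k\|=\sqrt2\cdot2^{-k/2}$. So for $t\ge1$, by (1),
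$$\|y_{t+h}-y_t\|\le\frac2L\sum_k\min\{h2^{-k/2},2^{k/2}\}=O\Big(\frac{\sqrt h}L\Big),\qquad\|y_t-y_0\|=O\Big(\frac{\sqrt T}L\Big).$$
Hence $\mathrm{Var}_2(y)=O(T/L^2)$. ∎

These bounds, and Theorem 1 for $p>2$, are attained.

**Theorem 6.** *The following hold for the Euclidean norm in every dimension.*

1. *If $p\ge2$ and $1\le q<p$, some algorithm ensures $|x|_p\le C_{p,q}|y|_q$ for all feasible $y$. For no other pair $p,q\ge1$ is this possible with a constant independent of $d$ and $T$.*
2. *For the same pairs, if all requests lie in the unit ball, some algorithm ensures $\mathrm{Var}_p(x)\le C_{p,q}\mathrm{Var}_q(y)$ for all feasible $y$.*
3. *The competitive ratio in $p$-variation is $O_p(T^{1-p/2})$ for $p<2$, $O(\log^2T)$ for $p=2$, and $O_p(\log T)$ for $p>2$.*

### 3.1 Reduction to ordinary path-length

This subsection applies to any norm. We represent a point as a sum of components, one for each length scale. Let $\lambda_k=2^{-k}$, and let $L$ be either $\lceil\log_2T\rceil$ or $\infty$, with $\lambda_\infty=0$. Define
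$$Z=\prod_{k=1}^LB(0,3\lambda_k),\qquad\pi z=\sum_{k}z^k,\qquad\widetilde K_t=\{z\in Z:\ \mathrm{dist}(\pi z,K_t)\le\lambda_L\}.$$
The *lifted requests* $\widetilde K_t$ are convex, and compact in the product topology. The next two lemmas move the benchmark into $Z$ and the algorithm back out of it (see Appendix C for the proofs).

**Lemma 7.** *Let $q\ge1$, and let $y$ be a feasible path in the unit ball. There are a path $u$ feasible for the lifted requests and numbers $\delta_t\ge0$ with $\sum_t\delta_t=\mathrm{Var}_q(y)$ such that*
$$\|u^k_t-u^k_{t-1}\|\le6\lambda_k^{1-q}\delta_t\qquad\text{for all }k,t.$$

**Lemma 8.** *Suppose an online algorithm for the lifted requests ensures $|\pi z|_p\le\Gamma$ for as long as the original requests admit a feasible $y$ with $|y|_q\le1$. Then some algorithm ensures $|x|_p\le12(\Gamma+2)|y|_q$ on every instance and for every feasible $y$.*

Sellke (2020, Theorem 1.1) gives an $n$-competitive algorithm for ordinary chasing in any $n$-dimensional normed space. Running it on the lifted requests already gives a bound that is linear in $d$.

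**Corollary 9.** *For $p>1$ and any norm, the competitive ratio in $p$-variation is $O_p(d\log T)$.*

*Proof.* Take $L$ finite and $q=p$, and equip $\mathbb R^{dL}$ with the norm $D(z)=\max_k\lambda_k^{p-1}\|z^k\|$. If $|y|_p\le1$, the path of Lemma 7 has $D$-length at most $6$. Sellke's algorithm therefore has $D$-length at most $6dL$. For $z,z'\in Z$, (1) gives
$$\|\pi z-\pi z'\|\le\sum_k\min\{6\lambda_k,\ \lambda_k^{1-p}D(z-z')\}=O_p\big(D(z-z')^{1/p}\big).$$
Hence $\mathrm{Var}_p(\pi z)=O_p(dL)$, and Lemma 8 applies. ∎

### 3.2 Following the regularized work function

Now let the norm be Euclidean. For a parameter $\alpha\ge1$, define
$$\psi(z)=\sum_k\lambda_k^{\alpha-2}\|z^k\|^2,\qquad D(z)=6\sum_k\lambda_k^{\alpha-1}\|z^k\| .$$
Both series converge uniformly on $Z-Z$, and $|\psi(z)-\psi(z')|\le D(z-z')$ for $z,z'\in Z$. The algorithm plays the minimizer $z_t$ over $Z$ of
$$F_t(z)=\psi(z)+\min_u\Big\{\sum_{j=1}^tD(u_j-u_{j-1})+D(z-u_t)\Big\},$$
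where $u$ ranges over paths feasible for $\widetilde K_1,\dots,\widetilde K_t$. The next lemma controls its increments over arbitrary time intervals, and not only between consecutive rounds.

**Lemma 10.** *The path $z$ is feasible for the lifted requests. For any times $t_0<\dots<t_n$ and any feasible $y$ in the unit ball,*
$$\sum_{j=1}^n\psi(z_{t_j}-z_{t_{j-1}})\le72\,\mathrm{Var}_q(y)\sum_{k=1}^L\lambda_k^{\alpha-q}.$$

*Proof.* The function $F_t-\psi$ is convex and $\psi$ is a positive definite quadratic form. Hence
$$F_t(z)\ge F_t(z_t)+\psi(z-z_t)\qquad\text{for all }z\in Z,$$
and in particular the minimizer is unique. Let $u$ attain the inner minimum at $z=z_t$. Since $\psi(u_t)\le\psi(z_t)+D(z_t-u_t)$, we get $F_t(u_t)\le F_t(z_t)$. Thus $z_t=u_t\in\widetilde K_t$.

By the triangle inequality, $F_t$ is nondecreasing in $t$. So for $s<t$,
$$\psi(z_t-z_s)\le F_s(z_t)-F_s(z_s)\le F_t(z_t)-F_s(z_s).$$
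The sum in the lemma therefore telescopes to at most $F_T(z_T)$. For the path $u$ of Lemma 7,
$$F_T(z_T)\le F_T(u_T)\le2\sum_tD(u_t-u_{t-1})\le72\,\mathrm{Var}_q(y)\sum_k\lambda_k^{\alpha-q}.\qquad∎$$

*Proof of Theorem 6.* Let $y$ be feasible and contained in the unit ball, let $q\le p$, and let $\Delta\in Z-Z$.

If $p>2$, take $\alpha=p$. By (1),
$$\|\pi\Delta\|\le\sum_k\min\{6\lambda_k,\ \lambda_k^{1-p/2}\psi(\Delta)^{1/2}\}=O_p\big(\psi(\Delta)^{1/p}\big).$$
Lemma 10 then gives
$$\mathrm{Var}_p(\pi z)\le C_p\,\mathrm{Var}_q(y)\sum_{k=1}^L\lambda_k^{p-q}.\tag{3}$$

If $p=2$, take $\alpha=1+q/2$. By Cauchy–Schwarz, $\|\pi\Delta\|^2\le\psi(\Delta)\sum_k\lambda_k^{2-\alpha}$. Lemma 10 then gives
$$\mathrm{Var}_2(\pi z)\le72\,\mathrm{Var}_q(y)\Big(\sum_{k=1}^L\lambda_k^{1-q/2}\Big)^2.\tag{4}$$

For $q<p$, take $L=\infty$. The sums in (3) and (4) converge, and $\pi z$ is itself feasible. This proves item 2, and with Lemma 8 the upper bound in item 1.

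For $q=p\ge2$, take $L$ finite. The sums equal $L$, and Lemma 8 proves item 3. For $p<2$, Hölder's inequality gives $\mathrm{Var}_p(x)\le T^{1-p/2}|x|_2^p$, so item 3 follows from item 1 with the exponents $(2,p)$.

It remains to exclude the other pairs in item 1. If $p<2$, the first construction in Theorem 5 has $\mathbb E\,\mathrm{Var}_p(x)\ge T$, while $|y|_q=\sqrt T$ for every $q$. If $q\ge p\ge2$, then $|y|_q\le|y|_p$, and a uniform constant would contradict Theorem 1. ∎

## 4 Variation Bounds for Dynamic Regret and Linear Bandit

We now apply the reductions of BLLW (Section 3), with the Euclidean norm. Consider convex losses $f_t$ on a closed convex domain containing $0$. Assume that each set of minimizers $K_t$ is nonempty and closed, and that
$$f_t(m)-\min f_t\le\beta\,\mathrm{dist}(m,K_t)^2 .$$
This holds for $2\beta$-smooth losses whose gradient vanishes at their minimizers. The learner must choose $m_t$ before seeing $f_t$.

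**Corollary 11.** *Some learner ensures, for every sequence of minimizers $m^\star_t\in K_t$ with $m_0^\star=0$,*
$$\sum_{t=1}^T\big(f_t(m_t)-f_t(m^\star_t)\big)=O\big(\beta\min\{\log^2T,\ C^dd!\}\,\mathrm{Var}_2(m^\star)\big).$$
*For $d\ge T$ the factor $\log^2T$ is optimal.*

*Proof.* Chase the sets $K_t$ using Theorem 2 or Theorem 6, and predict $m_t=x_{t-1}$. The regret in round $t$ is at most $\beta\|x_t-x_{t-1}\|^2$. For optimality, take $f_t(m)=(m(t)-\sigma_t)^2$ on $\mathbb R^d$. Every learner has expected regret at least $T$, while the proof of Theorem 5 gives minimizers with 2-variation $O(T/\log^2T)$. ∎

In linear bandit, the learner plays $w_t$ in a convex body with a $\nu$-self-concordant barrier and observes only $\langle w_t,\ell_t\rangle$. Let the actions and the losses lie in the unit ball, and put $\ell_0=0$. The optimistic SCRiBLe algorithm (Rakhlin and Sridharan, 2013; see BLLW, Section 3) takes predictions $m_t$ in the unit ball and a learning rate $\eta\le1/(Cd)$. Its pseudo-regret against an adaptive adversary is
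$$O\Big(\frac{\nu\log T}\eta+\eta d^2\,\mathbb E\sum_t\langle w_t,\ell_t-m_t\rangle^2\Big).$$

**Corollary 12.** *Given $V\ge\mathbb E\,\mathrm{Var}_2(\ell)$, one can achieve pseudo-regret $O\big(d\sqrt{\nu V}\log^{3/2}T+d\nu\log T\big)$ against an adaptive adversary.*

*Proof.* Chase the sets $K_t=\{m\in B(0,1):\langle w_t,m\rangle=\langle w_t,\ell_t\rangle\}$, for which $\ell$ is a feasible path. With $m_t=x_{t-1}$ we have $|\langle w_t,\ell_t-m_t\rangle|\le\|x_t-x_{t-1}\|$. Apply Theorem 6 on each realization and optimize $\eta$. ∎

The corresponding bound of BLLW has the path-length $\sum_t\|\ell_t-\ell_{t-1}\|$ in place of $\mathrm{Var}_2(\ell)$. The 2-variation is at most twice the path-length and can be far smaller. If $\|\ell_t-\ell_s\|\le\sqrt{|t-s|/T}$ for all $s,t\ge1$, then $\mathrm{Var}_2(\ell)\le2$, while the path-length can be of order $\sqrt T$. The dependence on $T$ then drops from $T^{1/4}$ to polylogarithmic.

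## Appendix A. Open Problems

The main remaining question is whether the horizon-free ratio is polynomial in $d$ for $p>1$. By Corollary 9, a superpolynomial lower bound would need sequences whose length has superpolynomial logarithm. It would also be interesting to know the joint dependence on $d$ and $T$ at $p=2$, since our matching lower bound uses $d\ge T$.

## Appendix B. Proof of Lemma 4

Fix a feasible path $y$. For $1\le n<N$, let $t_n$ be the index of the request that is pending when probe $n$ returns. Let $t_0=0$ and $Y_n=y_{t_n}$. For $1\le i\le j<N$, let $v[i,j]$ be the value of $|y|_p$ on the time interval $[t_{i-1},t_j]$. Both $v$ and $\rho$ are zero on empty intervals of probes. By (V2), $v^p$ is superadditive over disjoint intervals of probes.

Call probe $n<N$ *quiet* if $v[n,n]\le r_n/12$, and *noisy* otherwise. During a quiet probe $y$ is calm, so Lemma 3 applies to it. An *anchor* is a probe that is both quiet and accepted. We also count $0$ as an anchor, with $r_0=2r_1\le2|y|_p$. Every anchor $m$ satisfies
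$$r_{m+1}=r_m/2,\qquad\|Y_m-c_{m+1}\|\le r_m/4.\tag{5}$$

The radius doubles after every probe that is not accepted. Cut an interval $[i,j]$ after each accepted probe. The radii in each piece then sum to at most twice the last one, so
$$\rho[i,j]\le2\Big(r_j^p+\sum_{n\in[i,j)\text{ accepted}}r_n^p\Big)^{1/p}.\tag{6}$$

**Step 1: the distance to the benchmark.** Let $1\le i\le j<N$. Let $m$ be the last anchor with $m<i$, and write $v=v[m+1,j]$. Let $l$ be the last accepted probe in $(m,i)$, or $l=m$ if there is none.

Every accepted probe $n\in(m,i)$ is noisy, so $r_n<12\,v[n,n]$. By (6) and superadditivity,
$$\rho[m+1,l]\le24v.\tag{7}$$
Since $c_i=c_{l+1}$, (2) gives $\|c_i-c_{m+1}\|\le24v$. Also $\|Y_j-Y_m\|\le v$. Together with (5), this yields
$$\|Y_j-c_i\|\le r_m/4+25v.\tag{8}$$

**Step 2: noisy probes and rejected answers.** Call $j<N$ *charged* if $\rho[i',j]\le320\,v[i',j]$ for some $i'\le j$. Noisy probes are charged, with $i'=j$. We claim that a quiet probe $j$ that returns a point $c'$ and is not accepted is also charged.

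Choose $i\le j$ with $\|c'-c_i\|>\rho[i,j]$, and define $m,l,v$ as in Step 1. Lemma 3, (8) and (5) give
$$\rho[i,j]<r_j/4+r_{m+1}/2+25v .$$
Here $r_j\le\rho[i,j]$. If $l=m$, then $r_{m+1}\le r_i\le\rho[i,j]$. Otherwise $r_{m+1}\le24v$ by (7). In both cases $\rho[i,j]<\frac34\rho[i,j]+37v$, so $\rho[i,j]<148v$.

No probe in $(l,i)$ is accepted, so $\rho[l+1,i-1]\le r_i\le\rho[i,j]$. Therefore
$$\rho[m+1,j]\le\rho[m+1,l]+\rho[l+1,i-1]+\rho[i,j]\le24v+2\cdot148v=320v,$$
which proves the claim.

Now take the last charged probe together with its interval $[i',j]$. Repeat with the last charged probe before $i'$, and so on. The chosen intervals are disjoint and cover all charged probes. Hence
$$\Big(\sum_{j\text{ charged}}r_j^p\Big)^{1/p}\le320\,|y|_p.\tag{9}$$

**Step 3: the anchors.** List the anchors in increasing order and append $N$. For consecutive entries $m<n$ of this list, we claim that
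$$r_n\le r_m/2+50\,v[m+1,n-1]+2r_{n-1}\mathbf 1\{n-1\text{ is charged}\}.\tag{10}$$
If $n=m+1$, this follows from (5). If $n-1$ is charged, it follows from $r_n\le2r_{n-1}$. In the remaining case, probe $n-1$ is quiet and not accepted, so by Step 2 it returned FAR. Lemma 3 then gives $r_n=2r_{n-1}<2\|Y_{n-1}-c_{n-1}\|$, and (8) with $i=j=n-1$ proves (10).

Let $A$ be the $\ell_p$ norm of the radii of the nonzero entries of the list. The intervals $[m+1,n-1]$ are disjoint, so Minkowski's inequality, (9) and (10) give
$$A\le\tfrac12(r_0+A)+50|y|_p+640|y|_p .$$
Thus $A\le1382|y|_p$. Finally, every accepted probe is an anchor or is noisy, so by (6),
$$\rho[1,N]\le2\big(A+12|y|_p\big)\le2800\,|y|_p.\qquad∎$$

## Appendix C. Proofs of Lemmas 7 and 8

*Proof of Lemma 7.* Let $\tau_t$ be the $q$-variation of $y$ on $[0,t]$, and let $\delta_t=\tau_t-\tau_{t-1}$. For real $s\le\tau_T$ put $\tilde y(s)=y_j$, where $j\ge0$ is the least index with $\tau_j\ge s$. By (V2),
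$$\|\tilde y(s)-y_t\|^q\le\tau_t-s\qquad\text{whenever }s\le\tau_t.\tag{11}$$
Set $y^0_t=0$, and for $k\ge1$ define
$$y^k_t=\lambda_k^{-q}\int_{\tau_t-\lambda_k^q}^{\tau_t}\tilde y(s)\,ds,\qquad u^k_t=y^k_t-y^{k-1}_t .$$
We have $\|y_t^k-y_t\|\le\lambda_k$, by (11) for $k\ge1$ and by assumption for $k=0$. Hence $\|u^k_t\|\le3\lambda_k$ and $\|\pi u_t-y_t\|\le\lambda_L$. Also $u_0=0$, so $u$ is feasible for the lifted requests.

If $\delta_t\ge\lambda_k^q$, then $\|u^k_t-u^k_{t-1}\|\le6\lambda_k\le6\lambda_k^{1-q}\delta_t$. Suppose instead that $\delta_t<\lambda_k^q$. Since $\tilde y=y_t$ on $(\tau_{t-1},\tau_t]$,
$$y^k_t-y^k_{t-1}=\lambda_k^{-q}\int_{\tau_{t-1}-\lambda_k^q}^{\tau_t-\lambda_k^q}\big(y_t-\tilde y(s)\big)\,ds .$$
By (11) the integrand has norm at most $2\lambda_k$, so $\|y^k_t-y^k_{t-1}\|\le2\lambda_k^{1-q}\delta_t$. The same bound holds for $y^{k-1}$, because $\lambda_{k-1}>\lambda_k$ and $q\ge1$. Adding the two bounds finishes the proof. ∎

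*Proof of Lemma 8.* Run the given algorithm and play a point of $K_t$ nearest to $\pi z_t$. The corrections have norm at most $\lambda_L$, so their $p$-variation is at most $T(2\lambda_L)^p\le2^p$. Rescaling gives, for each $R>0$, an online feasible path $x^{(R)}$ with $|x^{(R)}|_p\le(\Gamma+2)R$. This path is defined for as long as some feasible path has $|y|_q\le R$. It starts at $0$, so its points also have norm at most $(\Gamma+2)R$.

Stay at $0$ while all requests contain it. Afterwards, let $R_t$ be the least number in $\{2^j:j\in\mathbb Z\}$ such that $K_1,\dots,K_t$ admit a feasible path with $|y|_q\le R_t$. Play $x_t=x^{(R_t)}_t$, where $x^{(R_t)}$ is simulated from time $0$.

The values $R_t$ are nondecreasing, and $R_T\le2|y|_q$ for every feasible $y$. Apply (V3) to the blocks on which $R_t$ is constant. Since the distinct values of $R_t$ sum to at most $2R_T$,
$$|x|_p\le3(\Gamma+2)\cdot2R_T\le12(\Gamma+2)|y|_q.\qquad∎$$
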